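# A PRIORI ESTIMATES, OSGOOD'S CONDITION AND MAXIMAL MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $T$ be maximal monotone multifunctions on a reflexive Banach space, with $D(S)\subset D(T)$. We prove that $S+T$ is maximal monotone if, for $x$ in bounded sets and $0\le t\le1$, the solutions of $(S+tT)x\ni x^*$ obey an a priori estimate $\inf\|Tx\|\le Cj(\|x^*\|)$, where $j$ is positive and increasing and $\int^\infty dr/j(r)=\infty$. Neither compactness nor smallness of $T$ is assumed. The integral condition is exact: for every $j$ that violates it, there is a counterexample in Hilbert space in which $S$ is linear and both multifunctions are subdifferentials. We deduce a Kato–Rellich theorem for nonlinear perturbations that are continuous in the graph topology and preserve monotonicity, but need be neither monotone nor Lipschitz. We also settle the case of relative bound one in the Brezis–Crandall–Pazy theorem. The sum then has exactly one maximal monotone extension, which is its sequential norm $\times$ weak closure but need not be its norm closure.

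2020 *Mathematics Subject Classification.* 47H05, 47H14, 47A55, 47J05.

*Key words and phrases.* Monotone multifunction, sum theorem, a priori estimate, continuation method, Osgood condition.

## 0. Introduction

Our point of departure is the following theorem of Brezis, Crandall and Pazy [2], in the form given by Simons and Zălinescu in [14, Corollary 6.5]. All spaces are real and nontrivial, "increasing" is meant in the wide sense, and $|Sx|:=\inf\|Sx\|$.

**Theorem 0.1.** *Let $E$ be a reflexive Banach space and $S,T\colon E\rightrightarrows E^*$ be maximal monotone, with $D(S)\subset D(T)$. Let $k\colon[0,\infty)\to[0,1)$ and $C\colon[0,\infty)\to[0,\infty)$ be increasing, and suppose that $|Tx|\le k(\|x\|)|Sx|+C(\|x\|)$ on $D(S)$. Then $S+T$ is maximal monotone.*

Simons and Zălinescu derive this from a much more general criterion, [14, Theorem 6.2]. That criterion asks for a bound on $\xi^*$ for the solutions of the relaxed system
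$$x^*-\xi^*\in Sx,\qquad \xi^*\in T(x+\xi),\qquad \xi\neq0,\qquad\langle\xi,\xi^*\rangle=-\|\xi\|\|\xi^*\|,$$
and the bound may grow arbitrarily fast with $\|x^*\|$. They observe in [14, Remark 6.7] that they know of no practical use for it beyond its corollaries on relative bounds.

One obstacle is the displacement $\xi$, since what one can usually estimate are the solutions of the equation itself. The method of Leray and Schauder [9] suggests estimating them along the whole segment $S+tT$, $0\le t\le1$. However, $T$ may be of the same order as $S$, so there is no compactness and their degree is not available. Do such estimates nevertheless imply maximality? Our main result is that the answer depends on their rate of growth, and it identifies the dividing line.

**Theorem 0.2.** *Let $j\colon[0,\infty)\to(0,\infty)$ be increasing, and consider the estimate*
$$0\le t\le1\ \text{ and }\ x^*\in(S+tT)x\quad\Longrightarrow\quad|Tx|\le C(\|x\|)\,j(\|x^*\|).\tag{0.2.1}$$

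(a) *Suppose that $\int_0^\infty dr/j(r)=\infty$. Let $E$ be reflexive, $S,T\colon E\rightrightarrows E^*$ be maximal monotone, $D(S)\subset D(T)$, and* (0.2.1) *hold for some increasing function $C$. Then $S+T$ is maximal monotone.*

(b) *Suppose that $\int_0^\infty dr/j(r)<\infty$. Let $S$ be any positive self-adjoint operator with compact inverse on an infinite-dimensional Hilbert space. Then there is a proper, convex, lower semicontinuous function whose subdifferential $T$ is single-valued on $D(S)$, satisfies $\|Tx\|\le6\|Sx\|$ there, and satisfies* (0.2.1) *with constant $C$, while $S+T$ is not maximal monotone.*

Thus a priori bounds of order $r\log r$ always give maximality, while bounds of order $r(\log r)^2$ do not, even if $S$ is the Dirichlet Laplacian on a bounded domain and the problem is one of convex minimization. Reflexivity cannot be omitted from (a), in view of Yang's recent examples [17] of nonmaximal sums in which $T$ is a positive operator of rank one.

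Section 1 describes our tool, the truncation of a multifunction to a bounded convex set of values. In Section 2, we follow the set of right-hand sides at which $S+tT$ fails to be maximal. Lemma 2.2 shows that this set can move only with the velocities supplied by $T$. It is empty when $t=0$, so it can appear only by arriving from infinity in finite time. Osgood's condition prevents this.

Theorem 0.2(a) is proved in Section 3. We also show there that, in Hilbert space, Osgood's condition is needed only for one component of $Tx$, provided that the rest is bounded. This gives a one-sided form of Theorem 0.1 (Corollary 3.5).

In Section 4, we replace $T$ by a map $B$ that is continuous in the graph topology of $S$, assuming that $S+B$, but not $B$, is monotone. Section 5 treats the value $k=1$ excluded from Theorem 0.1. Theorem 0.2(b) is proved in Section 6 by means of a nonlinear weighted shift.

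We end with some comments on earlier work. If $T$ is single-valued on $D(S)$, the hypothesis of Theorem 0.1 implies (0.2.1) with $j(r)=1+r$. (For multivalued $T$, we do not claim that Theorem 0.2 contains Theorem 0.1.) Conversely, when $j(r)=1+r$ and $C$ is constant, Theorem 0.2(a) follows by applying Theorem 0.1 finitely many times. This device is classical for linear operators (see [6] and [7, Chapter V, §4]), and it has a counterpart in the homotopy arguments of feedback theory [10], [3]. It is not available for superlinear $j$, since the estimate then does not make any multiple of $T$ small relative to $S+tT$. The integral condition is that of Wintner's theorem on global solutions of differential equations [15].

The nonlinear relative bound theorems known to us assume either that the perturbation is itself monotone or accretive, or that the bound holds for differences; see [2], [8] and [12] for this subject. For linear operators, relative bound one was treated by Okazawa [11], Wüst [16] and Chernoff [4]. Truncation to balls was studied by Fitzpatrick and Phelps [5], and Lemma 1.3(c) adapts an argument from the proof of [14, Corollary 6.4]. As in [14], we use no renorming or fixed-point theorem.

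## 1. Truncations of a maximal monotone multifunction

In Sections 1–5, $E$ is a reflexive Banach space, $J$ is its duality map and $U$ is the closed unit ball of $E^*$. We write $G(S)$, $D(S)$ and $R(S)$ for the graph, domain and range of $S$, and $N_K$ for the normal cone multifunction of a closed convex set $K$. A pair $(z,z^*)$ is *monotonically related* to $M$ if $\langle z-x,z^*-x^*\rangle\ge0$ for all $(x,x^*)\in G(M)$.

If $S$ is maximal monotone, then $G(S)$ is sequentially closed for the norm $\times$ weak and weak $\times$ norm topologies, and the values of $S$ are closed and convex. In particular, for $x\in D(S)$ the infimum $|Sx|$ is attained, and $aSx+bSx=(a+b)Sx$ for $a,b\ge0$. We also need the following known facts.

**Theorem 1.1.** *Let $S,T\colon E\rightrightarrows E^*$ be maximal monotone.*

(a) *If $D(S)\cap\operatorname{int}D(T)\neq\emptyset$, then $S+T$ is maximal monotone.*

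(b) *For each $(z,z^*)\in E\times E^*$, there exists $(x,x^*)\in G(S)$ with $z^*-x^*\in J(x-z)$. For any $(x_0,x_0^*)\in G(S)$, we then have*
$$\|x-z\|=\|x^*-z^*\|\le2\big(\|z-x_0\|+\|z^*-x_0^*\|\big).\tag{1.1.1}$$

(c) *If $D(S)$ is bounded, then $R(S)=E^*$.*

*Proof.* (a) is [13, Theorem 1], and is a special case of [14, Theorem 5.5].

The existence statement in (b) is [14, Theorem 3.1(b)], applied to a translate of $S$. Put $\rho:=\|x-z\|$ and $\sigma:=\|z-x_0\|+\|z^*-x_0^*\|$. Expanding $\langle x-x_0,x^*-x_0^*\rangle\ge0$ gives $\rho^2\le\rho\sigma+\sigma^2/4$, from which (1.1.1) follows.

For (c), let $f\in E^*$. Applying (b) to $nS$ gives $(x_n,x_n^*)\in G(S)$ with $n(f-x_n^*)\in Jx_n$. Then $x_n^*\to f$, so $f\in Sx$ for the limit $x$ of any weakly convergent subsequence of $(x_n)$. □

**Notation 1.2.** Let $T$ be maximal monotone, and let $K\subset E^*$ be bounded, closed and convex, with $R(T)\cap\operatorname{int}K\ne\emptyset$. We write $T^K:=(T^{-1}+N_K)^{-1}$. Thus $v\in T^Kx$ exactly when $v\in K$ and there exists $y\in E$ such that
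$$v\in Ty\qquad\text{and}\qquad\langle x-y,w-v\rangle\le0\ \text{ for all }w\in K.\tag{1.2.1}$$

**Lemma 1.3.** (a) *$T^K$ is maximal monotone, $D(T^K)=E$, and $Tx\cap K\subset T^Kx\subset K$ for all $x$.*

(b) *If* (1.2.1) *holds and $\langle x-y,w-v\rangle\ge0$ for some $w\in\operatorname{int}K$, then $y=x$.*

(c) *If $Tx\cap\operatorname{int}K\neq\emptyset$, then $T^Kx\subset Tx$.*

*Proof.* (a) Apply Theorem 1.1(a,c) in $E^*$. The multifunction $T^{-1}+N_K$ is maximal monotone with bounded domain, and so its range is $E$. The inclusions are clear from (1.2.1).

(b) The linear functional $x-y$ attains its maximum over $K$ at the interior point $w$, so it is zero.

(c) Take $w\in Tx\cap\operatorname{int}K$. If (1.2.1) holds, then $\langle x-y,w-v\rangle\ge0$ by monotonicity, and (b) applies. □

## 2. How a failure of maximality propagates

In this section, $S$ and $T$ are maximal monotone, $D(S)\subset D(T)$, and *$D(S)$ is bounded*. The last assumption will be removed in Section 3.

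**Notation 2.1.** For $t\ge0$, let $Z_t$ be the set of those $f\in E^*$ for which some pair $(z,f)$ is monotonically related to $S+tT$ but does not belong to $G(S+tT)$. Then $S+tT$ is maximal monotone if, and only if, $Z_t=\emptyset$. In particular, $Z_0=\emptyset$.

An *Osgood function* is an increasing function $j\colon[0,\infty)\to(0,\infty)$ with $\int_0^\infty dr/j(r)=\infty$. This is equivalent to $\sum_n1/j(n)=\infty$, and also to $\sum_n2^n/j(2^n)=\infty$. Consequently, if $j$ is an Osgood function, so are $r\mapsto r+j(r)$ and $r\mapsto aj(br+c)+d$, for $a,b>0$ and $c,d\ge0$.

**Lemma 2.2.** *Let $t\ge0$, $\varepsilon>0$ and $f\in E^*$, and let $K\subset E^*$ be nonempty, bounded, closed and convex. Put $\Omega:=f-\varepsilon K+\varepsilon U$. Suppose that $\Omega\cap Z_t=\emptyset$ and that*
$$(S+tT)x\cap\Omega\neq\emptyset\quad\Longrightarrow\quad Tx\cap\operatorname{int}K\ne\emptyset.\tag{2.2.1}$$
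*Then $f\notin Z_{t+\varepsilon}$.*

*Proof.* Choose a maximal monotone extension of $S+tT$, and add to it the normal cone of a closed ball containing $D(S)$ in its interior. By Theorem 1.1, this gives a maximal monotone extension $A$ of $S+tT$ with bounded domain, and $R(A)=E^*$. Since $\Omega\cap Z_t=\emptyset$,
$$a\in Ax\cap\Omega\quad\Longrightarrow\quad a\in(S+tT)x\ \text{ and }\ Tx\cap\operatorname{int}K\neq\emptyset.\tag{2.2.2}$$
In particular, $R(T)$ meets $\operatorname{int}K$, so $T^K$ is defined. By Lemma 1.3(a) and Theorem 1.1, $A':=A+\varepsilon T^K$ is maximal monotone and $R(A')=E^*$.

We claim that
$$b\in A'x\ \text{ and }\ \|b-f\|\le\varepsilon\quad\Longrightarrow\quad b\in\big(S+(t+\varepsilon)T\big)x.\tag{2.2.3}$$
Indeed, write $b=a+\varepsilon v$ with $a\in Ax$ and $v\in T^Kx\subset K$. Then $a\in\Omega$, so (2.2.2) and Lemma 1.3(c) give $a\in(S+tT)x$ and $v\in Tx$. The claim follows from the convexity of $Tx$.

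Now let $(z,f)$ be monotonically related to $S+(t+\varepsilon)T$, and let $0<\eta\le\varepsilon$. The truncation of $A'$ to $f+\eta U$ is defined at $z$. Hence there exists $(y,b)\in G(A')$ with $\|b-f\|\le\eta$ and $\langle z-y,w-b\rangle\le0$ for all $w\in f+\eta U$. By (2.2.3), $\langle z-y,f-b\rangle\ge0$, and Lemma 1.3(b) gives $y=z$.

Thus the closed set $A'z$ meets $f+\eta U$ for every small $\eta$, and so $f\in A'z$. Another application of (2.2.3) completes the proof. □

The hypothesis of the next theorem says that $x^*+sv$ does not approach the origin too quickly as $s$ increases through $0$.

**Theorem 2.3.** *Let $j$ be an Osgood function. Suppose that, for each $r\ge1$, there exists $h>0$ with the following property: whenever $0\le t\le1$, $x^*\in(S+tT)x$ and $\|x^*\|\le r$, there exists $v\in Tx$ such that*
$$\|x^*-hv\|\le(\|x^*\|\vee1)+hj(r).\tag{2.3.1}$$
*Then $S+T$ is maximal monotone.*

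*Proof.* Call a number $\rho$ *clear at time $t$* if $Z_t$ contains no point of norm less than $\rho$. Fix $r\ge2$ and the corresponding $h$. Put $V:=2r/h+j(r)$ and $c:=j(r)+5$. Note that (2.3.1) implies $\|v\|\le V$.

Suppose that $0\le t<t+\varepsilon\le1$, $\varepsilon\le h/(V+2)$ and $1+c\varepsilon\le\rho\le r$. We first prove that
$$\rho\text{ is clear at time }t\quad\Longrightarrow\quad\rho-c\varepsilon\text{ is clear at time }t+\varepsilon.\tag{2.3.2}$$
Let $\|f\|<\rho-c\varepsilon$ and $\sigma:=\|f\|\vee1$, so that $\sigma\le\rho-c\varepsilon$. Define
$$K:=\big\{v\in E^*\colon\ \|v\|\le V+1,\ \ \|f-hv\|\le\sigma+h(j(r)+3)\big\},$$
which contains $0$, and let $\Omega$ be as in Lemma 2.2. Since $\varepsilon\le h$, the convexity of the norm gives $\|f-\varepsilon v\|\le\sigma+\varepsilon(j(r)+3)$ for $v\in K$. Therefore every $x^*\in\Omega$ satisfies
$$\|x^*\|\le\sigma+\varepsilon(j(r)+4)<\rho\qquad\text{and}\qquad\|x^*-f\|\le\varepsilon(V+2)\le h.$$
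The first inequality shows that $\Omega\cap Z_t=\emptyset$. If $x^*\in(S+tT)x\cap\Omega$, choose $v\in Tx$ as in (2.3.1). Then $\|v\|\le V$ and
$$\|f-hv\|\le(\|x^*\|\vee1)+hj(r)+h\le\sigma+h(j(r)+2),$$
so $v\in\operatorname{int}K$. Lemma 2.2 now gives $f\notin Z_{t+\varepsilon}$, which proves (2.3.2).

For integers $n\ge1$, put $\tau_n:=1/(j(n+1)+5)$. Apply (2.3.2) finitely many times with $r=n+1$. We find that, if $n+1$ is clear at time $t$, then $n$ is clear at every time in $[t,t+\tau_n]\cap[0,1]$.

Given $m\ge1$, choose $N$ such that $\tau_m+\dots+\tau_N\ge1$. Since $N+1$ is clear at time $0$, it follows that $m$ is clear at time $1$. As $m$ is arbitrary, $Z_1=\emptyset$. □

## 3. From a priori estimates to maximality

We now drop the assumption that $D(S)$ is bounded.

**Lemma 3.1.** *Let $S$ and $T$ be maximal monotone, with $D(S)\subset D(T)$. Fix $x_0\in D(S)$, $u_0\in Sx_0$ and $v_0\in Tx_0$, and put $c:=\|u_0\|+\|v_0\|$. For $\rho>0$, let $Q$ be the closed ball with center $x_0$ and radius $\rho$, and let $S_\rho:=S+N_Q$.*

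(a) *$S_\rho$ is maximal monotone. If $S_\rho+T$ is maximal monotone for all $\rho>0$, then so is $S+T$.*

(b) *If $0\le t\le1$ and $f\in(S_\rho+tT)x$, then $f=x^*+n^*$, where $x^*\in(S+tT)x$, $n^*\in N_Q(x)$, and*
$$\|n^*\|\le\|f\|+c,\qquad\|x^*\|\le2\|f\|+c.$$

*Proof.* (a) The first statement follows from Theorem 1.1(a). Let $(z,z^*)$ be monotonically related to $S+T$, and take $\rho>\|z-x_0\|$. Then $(z,z^*)$ is monotonically related to $S_\rho+T$. Since $N_Q(z)=\{0\}$, we obtain $z^*\in(S+T)z$.

(b) By the definition of $N_Q$ and the monotonicity of $S+tT$,
$$\rho\|n^*\|\le\langle x-x_0,n^*\rangle\le\langle x-x_0,f-u_0-tv_0\rangle\le\rho(\|f\|+c).\qquad\square$$

The following result contains Theorem 0.2(a).

**Theorem 3.2.** *Let $S$ and $T$ be maximal monotone, with $D(S)\subset D(T)$. Suppose that, for each $R>0$, there is an Osgood function $j_R$ such that*
$$\|x\|\le R,\quad0\le t\le1\quad\text{and}\quad x^*\in(S+tT)x\quad\Longrightarrow\quad|Tx|\le j_R(\|x^*\|).$$
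*Then $S+T$ is maximal monotone.*

*Proof.* Use the notation of Lemma 3.1, and put $R:=\|x_0\|+\rho$. If $f\in(S_\rho+tT)x$ and $\|f\|\le r$, then there exists $v\in Tx$ with $\|v\|\le j_R(2r+c)$. So Theorem 2.3 applies to $S_\rho$ and $T$, with $h=1$ and $j(r)=j_R(2r+c)$. The result follows from Lemma 3.1(a). □

No inclusion between the domains is needed if the segment stays away from $t=0$.

**Corollary 3.3.** *Let $S$ and $T$ be maximal monotone and $0<a<b$. Suppose that, for each $R>0$, there is an Osgood function $j_R$ such that $|Sx|+|Tx|\le j_R(\|x^*\|)$ whenever $\|x\|\le R$, $a\le t\le b$ and $x^*\in(S+tT)x$. Then $S+aT$ is maximal monotone if, and only if, $S+bT$ is.*

*Proof.* For one direction, apply Theorem 3.2 to $S+aT$ and $(b-a)T$. For the other, apply it to $S+bT$ and $(b/a-1)S$, noting that
$$S+bT+\sigma S=(1+\sigma)\Big(S+\frac b{1+\sigma}T\Big)\qquad(\sigma\ge0).\qquad\square$$

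In Hilbert space, $Tx$ may grow arbitrarily fast, as long as its component opposite to $x^*$ does not.

**Theorem 3.4.** *Let $E=E^*$ be a Hilbert space, and $S$ and $T$ be maximal monotone, with $D(S)\subset D(T)$. Suppose that, for each $R>0$, there are an increasing function $b_R\colon[0,\infty)\to[0,\infty)$ and an Osgood function $j_R$ with the following property: whenever $\|x\|\le R$, $0\le t\le1$ and $x^*\in(S+tT)x$, there exists $v\in Tx$ such that*
$$\|v\|\le b_R(\|x^*\|)\qquad\text{and}\qquad\langle x^*,v\rangle\ge-(1+\|x^*\|)\,j_R(\|x^*\|).$$
*Then $S+T$ is maximal monotone.*

*Proof.* Again let $R:=\|x_0\|+\rho$. Let $f=x^*+n^*$ be as in Lemma 3.1(b), with $\|f\|\le r$. Put $\sigma:=\|f\|\vee1$, and let $v$ correspond to $x^*$.

Here $n^*$ is a nonnegative multiple of $x-x_0$. The monotonicity of $T$ therefore gives $\langle n^*,v\rangle\ge\langle n^*,v_0\rangle\ge-c(\|f\|+c)$. Consequently,
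$$\langle f,v\rangle\ge-\sigma j_1(r),\qquad\text{where}\quad j_1(r):=(3+c)j_R(2r+c)+c(1+c).$$
Choose $h>0$ with $h\,b_R(2r+c)^2\le2$. Then
$$\|f-hv\|^2\le\sigma^2+2h\sigma j_1(r)+2h\le\big(\sigma+h(j_1(r)+1)\big)^2.$$
Now apply Theorem 2.3, with $j=j_1+1$, and Lemma 3.1(a). □

The classical angle conditions (see [2] and [1, Theorem 4.4]) involve a Yosida approximation of one of the multifunctions. The next one involves only their values.

**Corollary 3.5.** *Let $E$ be a Hilbert space, and $S$ and $T$ be maximal monotone, with $D(S)\subset D(T)$. Let $b,C\colon[0,\infty)\to[0,\infty)$ and $k\colon[0,\infty)\to[0,1)$ be increasing. Suppose that, for all $x\in D(S)$, $u\in Sx$ and $v\in Tx$,*
$$|Tx|\le b(\|x\|+|Sx|)\qquad\text{and}\qquad\langle u,v\rangle\ge-k(\|x\|)\|u\|^2-C(\|x\|).$$
*Then $S+T$ is maximal monotone.*

*Proof.* Let $\|x\|\le R$, $0\le t\le1$ and $x^*=u+tw$, with $u\in Sx$ and $w\in Tx$. Then
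$$\|x^*\|\|u\|\ge\langle x^*,u\rangle\ge(1-k(R))\|u\|^2-C(R),$$
so $\|u\|\le c_R(1+\|x^*\|)$ for a constant $c_R$. Let $v$ be the element of least norm in $Tx$. Then $\|v\|\le b\big(R+c_R(1+\|x^*\|)\big)$. Since $\langle w,v\rangle\ge0$, we also have
$$\langle x^*,v\rangle\ge\langle u,v\rangle\ge-c_R^2(1+\|x^*\|)^2-C(R).$$
Theorem 3.4 applies, with $j_R$ a multiple of $1+r$. □

## 4. Perturbations that are not monotone

Let $S$ be maximal monotone. We call a map $B\colon D(S)\to E^*$ *$S$-continuous* if $(x,u)\mapsto Bx$ is norm-to-norm continuous on $G(S)$.

**Lemma 4.1.** *Let $B$ be $S$-continuous, $z\in D(S)$, and $(z,z^*)$ be monotonically related to $S+B$. Then $z^*\in(S+B)z$.*

*Proof.* Put $w:=z^*-Bz$, and suppose that $d:=\operatorname{dist}(w,Sz)>0$. Choose $u\in Sz$ with $\|w-u\|=d$. For $0<\theta<1$, put $w_\theta:=u+\theta(w-u)$, so that $\operatorname{dist}(w_\theta,Sz)=\theta d$.

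For $0<\lambda\le1$, Theorem 1.1(b) gives $(x,s)\in G(S)$ with $\lambda(w_\theta-s)\in J(x-z)$. Put $\alpha:=\|w_\theta-s\|$. Then
$$\|x-z\|=\lambda\alpha\qquad\text{and}\qquad\langle x-z,w_\theta-s\rangle=\alpha\|x-z\|.$$
Since $w_\theta\notin Sz$, we have $\alpha>0$ and $x\neq z$. From $\langle x-z,s-u\rangle\ge0$, we obtain $\theta\langle x-z,w-u\rangle\ge\alpha\|x-z\|$. Hence $\alpha\le\theta d$, and
$$\langle x-z,w-s\rangle=(1-\theta)\langle x-z,w-u\rangle+\alpha\|x-z\|\ge\frac\alpha\theta\|x-z\|.$$
On the other hand, the hypothesis on $(z,z^*)$ gives $\langle x-z,w-s\rangle\le\langle x-z,Bx-Bz\rangle$. Thus $\|Bx-Bz\|\ge\alpha/\theta$.

As $\lambda\to0$, we have $x\to z$, and all weak sequential cluster points of $s$ lie in $Sz$. So $\liminf\alpha\ge\theta d$. For each $\theta$, we can therefore find $(x,s)\in G(S)$ with
$$\|x-z\|\le\theta d,\qquad\|s-u\|\le2\theta d\qquad\text{and}\qquad\|Bx-Bz\|\ge d/2.$$
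This contradicts $S$-continuity as $\theta\to0$. □

**Theorem 4.2.** *Let $S$ be maximal monotone, $B$ be $S$-continuous and $S+B$ be monotone. Suppose that, for each $R>0$, there is an Osgood function $j_R$ such that*
$$\|x\|\le R,\quad0\le t\le1\quad\text{and}\quad x^*\in(S+tB)x\quad\Longrightarrow\quad\|Bx\|\le j_R(\|x^*\|).$$
*Then $S+B$ is maximal monotone.*

*Proof.* Let $T$ be a maximal monotone extension of $S+B$. By Lemma 4.1, $T=S+B$ on $D(S)$. So, for $s\ge0$,
$$S+sT=(1+s)(S+tB),\qquad\text{where }t=s/(1+s).$$
If $\|x\|\le R$ and $x^*=(1+s)(u+tBx)$ with $u\in Sx$, then
$$|Tx|\le\|u+Bx\|\le\|x^*\|+j_R(\|x^*\|).$$
Theorem 3.2 therefore applies to $S$ and any positive multiple of $T$. It shows that $S+tB$ is maximal monotone for $0\le t<1$.

Let $(z,z^*)$ be monotonically related to $S+B$. For $t<1$, choose $x_t^*\in(S+tB)x_t$ with $z^*-x_t^*\in J(x_t-z)$. By (1.1.1), $x_t$ and $x_t^*$ are bounded, and hence so is $Bx_t$. Since $x_t^*+(1-t)Bx_t\in(S+B)x_t$,
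$$\|x_t-z\|^2\le(1-t)\langle x_t-z,Bx_t\rangle\to0\qquad\text{as }t\to1.$$
The elements $x_t^*-tBx_t$ of $Sx_t$ are bounded, so $z\in D(S)$. Lemma 4.1 completes the proof. □

The following nonlinear Kato–Rellich theorem needs no estimate for the differences $Bx-By$.

**Corollary 4.3.** *Let $S$ be maximal monotone, $B$ be $S$-continuous and $S+B$ be monotone. Suppose that $\|Bx\|\le k(\|x\|)|Sx|+C(\|x\|)$ on $D(S)$, with $k$ and $C$ as in Theorem* 0.1. *Then $S+B$ is maximal monotone.*

*Proof.* If $\|x\|\le R$, $0\le t\le1$ and $x^*\in(S+tB)x$, then $|Sx|\le\|x^*\|+\|Bx\|$. So $(1-k(R))\|Bx\|\le\|x^*\|+C(R)$, and Theorem 4.2 applies. □

## 5. Relative bound one

For a monotone multifunction $M$, let $\widetilde M$ be the multifunction whose graph consists of all $(z,z^*)$ for which there is a sequence $(x_n,x_n^*)$ in $G(M)$ with $x_n\to z$ and $x_n^*\rightharpoonup z^*$. Clearly $\widetilde M$ is a monotone extension of $M$.

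**Theorem 5.1.** *Let $S$ be maximal monotone and $C\colon[0,\infty)\to[0,\infty)$ be increasing. Suppose that one of the following holds.*

(a) *$M=S+T$, where $T$ is maximal monotone, $D(S)\subset D(T)$, and $|Tx|\le|Sx|+C(\|x\|)$ on $D(S)$.*

(b) *$M=S+B$ is monotone, $B$ is $S$-continuous, $D(S)$ is dense in $E$, and $\|Bx\|\le|Sx|+C(\|x\|)$ on $D(S)$.*

*Then $\widetilde M$ is the unique maximal monotone extension of $M$.*

*Proof.* It suffices to show that every $(z,z^*)$ monotonically related to $M$ lies in $G(\widetilde M)$. For $0<t<1$, we first construct $(x_t,u_t)\in G(S)$ and $w_t\in E^*$ such that, with $y_t:=u_t+tw_t$ and $e_t:=(1-t)w_t$,
$$u_t+w_t\in Mx_t,\qquad z^*-y_t\in J(x_t-z),\qquad x_t,\ y_t\text{ and }e_t\text{ are bounded}.\tag{5.1.1}$$

In case (a), fix $x_0\in D(S)$, $u_0\in Sx_0$ and $v_0\in Tx_0$. For $V>\|v_0\|$, apply Theorem 1.1(b) to $S+tT^{VU}$, whose graph contains $(x_0,u_0+tv_0)$. This gives $x_t$, $u_t$ and $w_t\in T^{VU}x_t$. By (1.1.1), $\|x_t\|$ and $\|y_t\|$ have a bound $R$ that is independent of $t$ and $V$. Now take $V:=(R+C(R)+\|v_0\|+1)/(1-t)$. Then
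$$|Tx_t|\le\|u_t\|+C(R)\le R+tV+C(R)<V.$$
So $w_t\in Tx_t$ by Lemma 1.3(c), and $\|e_t\|\le(1-t)V$ is bounded.

In case (b), $S+tB=(1-t)S+tM$ is maximal monotone by Corollary 4.3. Theorem 1.1(b) gives $x_t$, $u_t$ and $w_t=Bx_t$, with $\|x_t\|,\|y_t\|\le R$ for some $R$ independent of $t$. Then $\|w_t\|\le R+t\|w_t\|+C(R)$, so $e_t$ is bounded. This establishes (5.1.1).

Let $t\to1$ along a sequence for which $e_t\rightharpoonup e$ and $\langle x_t,e_t\rangle\to L$. Since $y_t+e_t\in Mx_t$,
$$\|x_t-z\|^2\le\langle x_t-z,e_t\rangle\to L-\langle z,e\rangle.\tag{5.1.2}$$
For $(a,a^*)\in G(S)$, the monotonicity of $S$ gives $t\langle x_t-a,e_t\rangle\le(1-t)\langle x_t-a,y_t-a^*\rangle$. Hence
$$L\le\langle a,e\rangle\qquad\text{for all }a\in D(S).\tag{5.1.3}$$

In case (b), density and (5.1.3) give $e=0$ and $L\le0$.

In case (a), take $a\in D(S)$ and $b^*\in Ta$. The monotonicity of $T$ gives $\langle x_t-a,e_t\rangle\ge(1-t)\langle x_t-a,b^*\rangle$, so equality holds in (5.1.3). Thus $e$ is constant on $D(S)$. The maximality of $S$ then implies that $Sx+\mathbb Re=Sx$, and so $Mx+\mathbb Re=Mx$, for all $x\in D(S)$. Since $(z,z^*)$ is monotonically related to $M$, this forces $\langle z-a,e\rangle=0$. That is, $\langle z,e\rangle=L$.

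In both cases, (5.1.2) gives $x_t\to z$, and hence $y_t\to z^*$. Also, $y_t+e_t-e\in Mx_t$ and $y_t+e_t-e\rightharpoonup z^*$. □

**Remark 5.2.** Unlike in the linear theory, the norm closure will not do. Let $A$ be an unbounded skew-adjoint operator on a Hilbert space, and $p\notin D(A)$. Then $S:=A+\partial\|\cdot-p\|$ and $T:=-A$ satisfy (a), with $C=1$. All values of $S+T$ have norm $1$, but $(p,0)$ is monotonically related to $S+T$.

Nor can density be dropped from (b). Take $E=\mathbb R$, $Sx=-1/x$ for $x>0$, and $B=-S$. Then $S+B$ has many maximal monotone extensions.

## 6. The necessity of Osgood's condition

In this section we prove Theorem 0.2(b). So let $j$ be positive and increasing, with $\int_0^\infty dr/j(r)<\infty$.

Choose orthonormal eigenvectors of $S$ whose eigenvalues satisfy $\lambda_n\ge100^n\lambda_{n-1}$ for $n\ge2$. It suffices to construct the convex function on their closed span, and then to compose it with the orthogonal projection onto that span. We can therefore suppose that the space is $\ell^2$ and that $Sx=(\lambda_nx_n)_{n\ge1}$. For a sequence $x$, we write
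$$u_n:=\lambda_nx_n,\qquad s_n:=u_1^2+\dots+u_n^2,\qquad u_0=s_0:=0.$$

In the variable $u$, the operator $S+tT$ will be close to a multiple of $I-\tau W$, where $W$ is a shift whose weights increase slowly with $s_n$. With constant weights, the a priori estimate would fail at one value of $\tau$. The slow increase prevents this failure, but does not restore surjectivity.

**Notation 6.1.** For integers $k\ge0$, let $\rho_k:=\inf\{r\ge0\colon j(r)\ge2^k\}$, which is finite because $j$ is unbounded. Since $r<\rho_k$ implies $j(r)<2^k$,
$$\sum_k2^{-k}\rho_k=\int_0^\infty\sum_{k\colon\rho_k>r}2^{-k}\,dr\le2\int_0^\infty\frac{dr}{j(r)}<\infty.$$
Put $c_k:=5600(\rho_k+1)2^{-k}$, and choose $k_0$ such that $\sum_{k\ge k_0}c_k\le\kappa:=1/100$. For $s\ge0$, define
$$\beta(s):=\sum_{k\ge k_0}c_k\frac s{s+4^k}\qquad\text{and}\qquad\gamma(s):=3+\beta(s).$$
These functions are smooth, increasing and concave, and
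$$0\le\beta\le\kappa,\qquad s\beta'(s)\le\kappa/4,\qquad s^2|\beta''(s)|\le\kappa/3.\tag{6.1.1}$$

Let $\varphi_n(u):=u_{n-1}u_n\gamma(s_n)$, a function of $u_1,\dots,u_n$. Let $X$ be the Hilbert space of those $x$ for which $\|x\|_X^2:=\sum_n\lambda_nx_n^2=\sum_nu_n^2/\lambda_n$ is finite. Define
$$\Phi(x):=\sum_{n\ge1}\frac1{\lambda_n}\Big(\tfrac12u_n^2-\varphi_n(u)\Big)\quad(x\in X),\qquad\Phi(x):=\infty\quad(x\in\ell^2\setminus X).$$
Finally, for $u\in\ell^2$, put
$$w_i:=\gamma(s_i)+2u_i^2\gamma'(s_i),\qquad(Wu)_i:=w_iu_{i-1},\qquad(Yu)_i:=\sum_{n>i}\frac{\lambda_i}{\lambda_n}\partial_i\varphi_n(u).$$
By (6.1.1), $3\le w_i\le4$.

**Lemma 6.2.** *$\Phi$ is proper, convex and lower semicontinuous on $\ell^2$. For $x\in D(S)$ and $u=Sx$, its subdifferential $T$ is given by $Tx=u-Wu-Yu$. Moreover,*
$$\|Yu\|\le4\sum_{n\ge2}100^{-n}\sqrt{s_n}\le\tfrac12\|u\|.\tag{6.2.1}$$

*Proof.* Let $n\ge2$ and $u,h\in\mathbb R^n$. The second derivative of $u_{n-1}u_n\beta(s_n)$ in the direction $h$ is
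$$2h_{n-1}h_n\beta+4(h_{n-1}u_n+u_{n-1}h_n)\langle u,h\rangle\beta'+u_{n-1}u_n\big(4\langle u,h\rangle^2\beta''+2\|h\|^2\beta'\big).$$
By (6.1.1), its absolute value is at most $(\beta+5s_n\beta'+2s_n^2|\beta''|)\|h\|^2\le3\kappa\|h\|^2$. Thus the Hessian of $\varphi_n$ has norm at most $4$. Since $\varphi_n$ and $\nabla\varphi_n$ vanish at $0$, we obtain $|\varphi_n|\le2s_n$ and $\|\nabla\varphi_n\|\le4\sqrt{s_n}$. The latter gives (6.2.1).

We will use the inequalities $\sum_{n>i}\lambda_i/\lambda_n\le10^{-3}$ and $6|h_{n-1}h_n|\le\frac14h_n^2+36h_{n-1}^2$. The second derivative of the $N$th partial sum of $\Phi$, in the direction that corresponds to an increment $h$ of $u$, is at least
$$\sum_{n\le N}\frac1{\lambda_n}\Big(\big(\tfrac34-3\kappa\big)h_n^2-37\sum_{i<n}h_i^2\Big)\ge\frac12\sum_{n\le N}\frac{h_n^2}{\lambda_n}.$$
Also, $\sum_ns_n/\lambda_n\le2\|x\|_X^2$. So the series for $\Phi$ converges on $X$, its sum is convex, and
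$$\tfrac14\|x\|_X^2\le\Phi(x)\le5\|x\|_X^2.$$
Hence $\Phi$ is continuous on $X$. Its sublevel sets are weakly compact in $X$, and therefore closed in $\ell^2$.

Let $x\in D(S)$. The bound on $\nabla\varphi_n$ permits termwise differentiation in finitely supported directions, and gives
$$\frac{\partial\Phi}{\partial x_i}=u_i-\sum_{n\ge i}\frac{\lambda_i}{\lambda_n}\partial_i\varphi_n(u)=(u-Wu-Yu)_i.$$
So $u-Wu-Yu$, which belongs to $\ell^2$, is the only possible subgradient at $x$. It satisfies the subgradient inequality for finitely supported increments, and hence, by density and continuity, for all increments in $X$. □

In particular, $T$ is maximal monotone (see [1, Example 2.3.4]), and $\|Tx\|\le6\|Sx\|$ on $D(S)$. For $0\le t\le1$, we have
$$(S+tT)x=(1+t)(u-\tau Wu-\tau Yu),\qquad\text{where }\tau:=\frac t{1+t}\in[0,\tfrac12].\tag{6.2.2}$$

**Lemma 6.3.** *Let $0\le\tau\le\frac12$ and $0\neq u\in\ell^2$. Put $\nu:=\|u\|$, $f:=u-\tau Wu$ and $\delta:=\gamma(0.6\nu^2)-\gamma(0.3\nu^2)$. Then*
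$$\|Yu\|\le\|f\|\qquad\text{and}\qquad\|f\|\ge\delta\nu/400.$$

*Proof.* Since $\tau w_i\le2$, we have $\sqrt{s_n}\le\|f\|+2\sqrt{s_{n-1}}$. So $\sqrt{s_n}\le2^n\|f\|$, and the first inequality follows from (6.2.1).

Put $m:=\sup_i|u_i|$ and $a_i:=\tau^2\gamma(s_i)^2-1$, and define $\eta_i$ by
$$u_i^2-u_{i-1}^2=a_iu_{i-1}^2+\eta_i.\tag{6.3.1}$$
Then
$$\eta_i=f_i(u_i+\tau w_iu_{i-1})+\tau^2\big(w_i^2-\gamma(s_i)^2\big)u_{i-1}^2.$$
The second term lies between $0$ and $4m^2\gamma'(s_i)u_{i-1}^2$. By concavity, $\gamma'(s_i)u_{i-1}^2\le\gamma(s_{i-1})-\gamma(s_{i-2})$ for $i\ge2$. Therefore
$$\Sigma:=\sum_i|\eta_i|\le3\nu\|f\|+4\kappa m^2.\tag{6.3.2}$$

The sequence $(a_i)$ is increasing. Let $I\in\{0,1,\dots,\infty\}$ be the number of indices with $a_i\le0$. For finite $n\le I$, summing (6.3.1) over $i\le n$ gives
$$u_n^2+\sum_{i\le n}|a_i|u_{i-1}^2\le\sum_{i\le n}|\eta_i|.$$
For $n\ge I$, summing over $i>n$ and using $u_i\to0$ gives
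$$u_n^2+\sum_{i>n}|a_i|u_{i-1}^2\le\sum_{i>n}|\eta_i|.$$
Thus both $m^2$ and $\sum_i|a_i|u_{i-1}^2$ are at most $\Sigma$. It now follows from (6.3.2) that $\Sigma\le4\nu\|f\|$, and so
$$m^2\le4\nu\|f\|\qquad\text{and}\qquad\sum_i|a_i|u_{i-1}^2\le4\nu\|f\|.\tag{6.3.3}$$

If $m^2\ge\nu^2/100$, then $\|f\|\ge\nu/400$. This suffices, since $\delta\le1$. So suppose that $m^2<\nu^2/100$, and consider the two intervals
$$[0.1\nu^2,\,0.3\nu^2]\qquad\text{and}\qquad[0.6\nu^2,\,0.8\nu^2].$$
For either of them, the indices $i$ for which $s_i$ lies in the interval form a block $p\le i\le q$, with $p\ge2$, and
$$\sum_{i=p}^qu_{i-1}^2=s_{q-1}-s_{p-2}\ge0.2\nu^2-2m^2\ge\nu^2/6.$$

If $\tau\le\frac18$, then $\tau\gamma\le\frac12$ everywhere. If $\tau>\frac18$, then either $\tau\gamma\le1-\tau\delta/2$ on the first interval, or $\tau\gamma\ge1+\tau\delta/2$ on the second. In every case, $|a_i|\ge|\tau\gamma(s_i)-1|\ge\delta/16$ throughout one of the two blocks. Now (6.3.3) gives $4\nu\|f\|\ge\delta\nu^2/96$, and the result follows. □

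*Proof of Theorem* 0.2(b). Let $0\le t\le1$, $x\in D(S)$, $x^*=(S+tT)x$ and $\nu=\|Sx\|$. Suppose that $2^k\le\nu<2^{k+1}$, with $k\ge k_0$. Then $b:=4^k/\nu^2$ lies in $(\frac14,1]$. Keeping only the $k$th term of $\beta$, we find that
$$\delta\ge c_k\,\frac{0.3\,b}{(0.3+b)(0.6+b)}\ge\frac{c_k}7.$$
By (6.2.2) and Lemma 6.3,
$$\|x^*\|\ge\tfrac12\|f\|\ge\frac{c_k2^k}{5600}=\rho_k+1.$$
Hence $j(\|x^*\|)\ge2^k>\nu/2$. It follows that, for every $x\in D(S)$,
$$\|Tx\|\le6\|Sx\|\le6\big(2j(\|x^*\|)+2^{k_0}\big).$$
Since $j\ge j(0)>0$, this gives (0.2.1) with constant $C$.

If $S+T$ were maximal monotone, it would coincide with the subdifferential of $\frac12\|\cdot\|_X^2+\Phi$. That function has at least quadratic growth, so its subdifferential is surjective. By (6.2.2), there would then exist $u\in\ell^2$ such that
$$u-\tfrac12Wu-\tfrac12Yu=(1,0,0,\dots).$$
The first coordinate of $Wu$ is zero. Comparing the remaining coordinates and using (6.2.1), we would obtain
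$$\tfrac32\|u\|\le\tfrac12\|Wu\|\le\|u\|+\tfrac12\|Yu\|\le\tfrac54\|u\|.$$
So $u=0$, which is impossible. □

**Remark 6.4.** The map $W$ is continuous on $\ell^2$ by dominated convergence, and $Y$ is continuous because its series converges uniformly on bounded sets. Thus $T$ is $S$-continuous, and the same example shows that Osgood's condition cannot be weakened in Theorem 4.2.

The example also satisfies $\|(S+T)x\|\ge\|Wu\|-2\|u\|-\|Yu\|\ge\frac12\|Sx\|$. So even a linear estimate at $t=1$ does not imply maximality, and the intermediate values of $t$ cannot be omitted from (0.2.1).
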